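\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,natbib,hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\dy}{d_{\mathsf{Y}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{State space models, emergence, and context:\\
When is one parameter enough for stable predictions?}
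\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a non-ergodic task still require many parameters if the context may grow with the sequence length? Ziemann, Matni and Pappas proposed linear dynamical systems as a model of emergence, in which the error of a linear predictor stays bounded only above a critical parameter count. We compute this count as a function of the growth of the context. Consider hidden-state systems with $u$ explosive modes and $K$ pairs of marginally stable modes, and filters that are uniformly Lipschitz in their parameters. The count is exactly $u+1$ if the context length at horizon $T$ is $\Omega((\log\log T)^2)$, and exactly $u+K$ for every other context of length at least $u+2K+2$. Thus a very short context lets any fixed number of unknown frequencies share one smooth parameter, whereas explosive modes can never share. We also determine when this last parameter can be removed. The worst-case error of the best fixed filter is, up to universal constants, the exponential of a truncated Beurling--Carleson entropy of the set of admissible eigenvalues.
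\end{abstract}

\section{Introduction}

Sequence models have grown both in their number of parameters and in the length of their context, and some of their abilities appear abruptly with scale \citep{wei}. \citet{zmp} suggest a lack of ergodicity as a mechanism. When the data keep growing, a slightly misspecified predictor makes ever larger errors, so a model that is too small cannot even keep its error bounded. They study two regimes for linear systems. In the first, the context is a single token and parameters are counted. In the second, the context grows with the horizon and every coefficient of the filter is a parameter.

There is a regime in between. A long filter may be generated by a few trainable numbers, as it is in convolutional state space architectures \citep{gu}. Moreover, contexts of length $\log T$ are standard in the analysis of marginally stable systems \citep{tsiamis,ghai}. This suggests the following question.

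\begin{quote}
\textbf{Q:} \textit{Does the critical number of parameters survive when the context is allowed to grow with the sequence length?}
\end{quote}

Counting dimensions suggests that it does. To predict $K$ undamped, noise-driven oscillators, a filter must cancel $K$ unknown frequencies, however long it is. We will see that this reasoning fails, and we will locate the context length at which it starts to fail.

\begin{assumption}\label{ass:model}
The law $\sfP$ of the observations $Y_t\in\R^{\dy}$ is given by
\begin{equation}\label{eq:model}
X_{t+1}=AX_t+W_{t+1},\quad X_1=W_1,\qquad Y_t=CX_t+V_t,
\end{equation}
with independent $W_t\sim N(0,\Sigma_W)$ and $V_t\sim N(0,\Sigma_V)$. The matrices are real and normalized so that $\|A\|\le2$, $\|C\|_F\le1$, $\Sigma_W\preceq I$ and $\tr\Sigma_V\le1$.
\end{assumption}

Fix $\dy\ge1$, $u\ge0$ and $K\ge1$. Let $\scrP(u,K)$ consist of all such systems of state dimension $n=u+2K$ that have at most $u$ eigenvalues outside the closed unit disc, counted with multiplicity. The Jordan structure is arbitrary and no spectral gap is assumed.

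A filter $F=(F_1,\dots,F_h)$ is a sequence of real $\dy\times\dy$ matrices. With $Y_t=0$ for $t\le0$, its risk is
\begin{equation}
\sfR_T(F,\sfP)\triangleq\frac1T\sum_{t=1}^T\E_\sfP\Big\|Y_t-\sum_{k=1}^hF_kY_{t-k}\Big\|^2 .
\end{equation}
\citet{zmp} subtract the risk of the Kalman predictor. That term is uniformly bounded on $\scrP(u,K)$ by Lemma~\ref{lem:basic} below, so it does not affect boundedness.

A \emph{$d$-parameter architecture} with context $(h_T)$ is a sequence of maps $\theta\mapsto F^T(\theta)$ from $[0,1]^d$ to filters of length $h_T$ such that, for some $L$ independent of $T$,
\begin{equation}\label{eq:lip}
\Big(\sum_k\|F_k^T(\theta)-F_k^T(\theta')\|_F^2\Big)^{1/2}\le L\|\theta-\theta'\| .
\end{equation}
It is \emph{stable} on a class $\scrP$ if
\begin{equation}
\sup_T\ \sup_{\sfP\in\scrP}\ \min_{\theta}\ \sfR_T(F^T(\theta),\sfP)<\infty .
\end{equation}
Some condition like \eqref{eq:lip} is needed for a parameter count to have meaning, since a sufficiently long curve passes near every point of a cube \citep{piantadosi}. The same condition defines Lipschitz widths in approximation theory \citep{petrova}. Our question now takes a precise form.

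\begin{quote}
\textbf{Q':} \textit{Given $(h_T)$, what is the least $d=d_\star$ for which some $d$-parameter architecture with context $(h_T)$ is stable on $\scrP(u,K)$?}
\end{quote}

\section{Contribution}

Our main result answers \textbf{Q'} for every context of length at least $n+2$.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Each explosive mode costs one parameter at every context length. Each marginally stable oscillator also costs one parameter, until the context reaches order $(\log\log T)^2$. From then on, all the non-explosive modes together cost exactly one.
\end{theorem*}

Prior knowledge of the spectrum can remove the remaining parameter, and we determine how much knowledge is needed.

\begin{theorem*}[Informal version of Theorem~\ref{thm:frozen}]
Non-explosive systems with eigenvalues in a set $E$ can be predicted stably with no parameters if and only if $\log\dist(\cdot,E)$ is integrable over the unit circle. For normal systems, a truncation of this integral gives the minimax risk at every horizon up to universal constants.
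\end{theorem*}

With unlimited context the one-parameter architecture can be made very simple: it is a single fixed filter, modulated by a trainable angle (Proposition~\ref{prop:rotation}).

\begin{remark}
The context has to grow here only because parameters are scarce. If all coefficients are free, $n$ lags give stability by the Cayley--Hamilton theorem. In particular, predicting a noisy random walk by its last value leaves the error $W_t+V_t-V_{t-1}$, so the divergence asserted in Theorem~4.1 of \citet{zmp} does not hold as stated. We adopt the framework of that paper but use none of its theorems.
\end{remark}

\section{Emergence with a Growing Context}

We first express the risk through power series. Associate to $F$ the series $P(z)=I-\sum_kF_kz^k$, and for $G(z)=\sum_jG_jz^j$ put $\|G\|_T^2=\sum_{j<T}(1-j/T)\|G_j\|_F^2$. Unrolling \eqref{eq:model} gives
\begin{equation}\label{eq:risk}
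\sfR_T(F,\sfP)=\big\|P(z)C(I-zA)^{-1}\Sigma_W^{1/2}\big\|_T^2+\big\|P(z)\Sigma_V^{1/2}\big\|_T^2 .
\end{equation}
Let $\sigma$ be normalized arc length on the unit circle $\TT$. Let $\rho=e^{-1/(2T)}$, so that $\frac1{4T}\le1-\rho\le\frac1{2T}$. Since $1-j/T\le\rho^{2j}$,
\begin{equation}\label{eq:parseval}
\|G\|_T^2\le\sum_j\rho^{2j}\|G_j\|_F^2=\int\|G(\rho\zeta)\|_F^2\,d\sigma(\zeta)
\end{equation}
whenever the sum is finite.

For a scalar series $p$, we write $\|p\|_1$ and $\|p\|_2$ for the norms of its coefficient sequence, and $\re p$ for its coefficientwise real part. If $p(0)=1$, \emph{the filter of $p$} is the one with $P=(\re p)I$. In this section, constants implied by $\lesssim$ may depend on $u,K,\dy$ and on quantities declared fixed, but not on $T$.

For lower bounds, set $m=u+K$ and $\Xi=[\frac12,\frac34]^u\times\TT^K$. To $\xi\in\Xi$ we attach a test system $\sfP_\xi\in\scrP(u,K)$. Its matrix $A$ is block diagonal, and block $a$ is multiplication by $1/\xi_a$ on $\R$ (for $a\le u$) or on $\mathbb C\cong\R^2$ (for $a>u$). The first row of $C$ reads the first coordinate of each block with weight $m^{-1/2}$, and the other rows vanish. Finally, $\Sigma_W=I$ and $\Sigma_V=I/\dy$.

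\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $\sfP\in\scrP(u,K)$ and $\chi(z)=\det(I-zA)$. Suppose that $p$ is holomorphic near $\{|z|\le\rho\}$, that $p(0)=1$, and that $|p|\le B|\chi|$ on this disc. Then the filter of $p$ has risk $\lesssim B^2$.
\item Suppose that $\sfR_T(F,\sfP_\xi)\le R$, and let $p$ be the $(1,1)$ entry of $P$. For each $a$, the coefficients $g_j$ of $p(z)/(1-z/\xi_a)$ satisfy $\sum_{j\le T/2}|g_j|^2\le2mR$. Moreover $\sum_{j\le T/2}p_j^2\le18mR$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, $p/\chi$ is holomorphic on the disc and $pC(I-zA)^{-1}=(p/\chi)C\adj(I-zA)$. There we have $\|\adj(I-zA)\|\le3^{n-1}$ and $|p|\le3^nB$. Apply \eqref{eq:risk} and \eqref{eq:parseval}, noting that taking real parts does not increase $\|\cdot\|_T$.

For the second part, the first row in \eqref{eq:risk} gives $R\ge m^{-1}\sum_a\|p/(1-z/\xi_a)\|_T^2$. The last claim follows from $p_j=g_j-g_{j-1}/\xi_a$.
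\end{proof}

\begin{theorem}\label{thm:main}
Let $u\ge0$, $K\ge1$ and $h_T\ge u+2K+2$ for all $T$. Then
\begin{equation}\label{eq:main}
d_\star=\begin{cases}
u+1&\text{if }\ \displaystyle\liminf_{T\to\infty}\frac{h_T}{(\log\log T)^2}>0,\\[2mm]
u+K&\text{otherwise.}
\end{cases}
\end{equation}
In addition:
\begin{enumerate}
\item In the first case, for any $r\ge1$ the architecture can be taken infinitely differentiable in $\theta$, with derivatives up to order $r$ bounded in $\ell^1$ uniformly in $T$.
\item Let $d<u+K$ and $L\ge1$. Suppose that an $L$-Lipschitz family of filters of length $h$, indexed by $[0,1]^d$, contains for each $\sfP\in\scrP(u,K)$ a filter of risk at most $R$ at horizon $T$. Then
\begin{equation}\label{eq:quant}
\log T\le e^{\kappa\sqrt h}\log(2L),\qquad\kappa=\kappa(u,K,R).
\end{equation}
\end{enumerate}
\end{theorem}

The two additions show that the transition is insensitive to the choice of \eqref{eq:lip}. It occurs at the same order if we demand any fixed number of bounded derivatives. It cannot be brought forward by allowing $L$ to grow like $\exp((\log T)^{0.99})$.

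The order $(\log\log T)^2$ arises as follows. A zero of high multiplicity can be moved by $\delta$ while changing the filter by only $\delta^N$, provided we give up about $N$ units of its multiplicity. Such moves are so cheap that a curve of bounded length can try all of them, and each round squares the accuracy with which the frequencies are matched. Accuracy $1/T$ therefore uses up a multiplicity of order $\log\log T$. A bounded filter with a zero of multiplicity $M$ on $\TT$ needs length of order $M^2$.

\begin{proof}
We prove two upper bounds and then two lower bounds. For $\sfP\in\scrP(u,K)$, choose $2K$ eigenvalues in the closed unit disc that form a multiset closed under conjugation, taking nonreal pairs first. This gives
\begin{equation}\label{eq:factor}
\chi(z)=\chi_{\mathsf e}(z)\prod_{a=1}^{2K}(1-\lambda_az),\qquad\lambda_a=|\lambda_a|e^{\ii\omega_a},\quad|\lambda_a|\le1,\quad\omega_a\in[0,2\pi),
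\end{equation}
where $\omega_a=0$ if $\lambda_a=0$. The factor $\chi_{\mathsf e}(z)=1+b_1z+\dots+b_uz^u$ has real coefficients bounded by $3^u$. Both upper bounds use the $b_j$, rescaled to $[0,1]$, as $u$ of the parameters. If $|z|\le\rho$ and $|\omega-\omega_a|\le4\pi/T$, then
\begin{equation}\label{eq:phase}
|1-e^{\ii\omega}z|\le|1-\lambda_az|+(1-|\lambda_a|)+\frac{4\pi}T\le(2+16\pi)|1-\lambda_az|,
\end{equation}
because $|1-\lambda_az|\ge\max\{1-|\lambda_a|,1-\rho\}$.

\medskip\noindent\emph{Step 1: $u+K$ parameters always suffice.}
Take
\[
p(z)=\chi_{\mathsf e}(z)(1-z^2)\prod_{k=1}^K(1-2c_kz+z^2),\qquad c\in[-1,1]^K,
\]
which has degree at most $n+2$. Assign one quadratic factor to each nonreal conjugate pair of phases $e^{\ii\omega_a}$, and one to each pair of equal real phases. At most one pair $\{1,-1\}$ is left over, and $1-z^2$ covers it. Hence for a suitable $c$, the polynomial $p/\chi_{\mathsf e}$ is $\prod_a(1-e^{\ii\omega_a}z)$ times a bounded quadratic. Now \eqref{eq:phase} and Lemma~\ref{lem:basic} give stability.

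\medskip\noindent\emph{Step 2: $u+1$ parameters suffice in the first case of \eqref{eq:main}.}
Fix $r$ and set
\[
N=r(4K+1),\qquad J=\lceil\log_2\log_2T\rceil,\qquad M=NJ,\qquad\delta_j=2^{-2^j}.
\]
Then $\delta_{j+1}=\delta_j^2$ and $\delta_J\le1/T$. Fix $\e>0$ so small that $u+2K\e M^2\le h_T$ for all large $T$. We may assume that $T$ is large, using the zero filter for the finitely many other horizons. Lemma~\ref{lem:flat} supplies $H(z)=\sum_k\alpha_kz^k$ of degree at most $\e M^2$ with $\alpha_0=1$ and
\begin{equation}\label{eq:flat}
|\alpha_k|\lesssim e^{-c\log^2k}\quad(k\ge1),\qquad\sum_k\alpha_kq(k)=0\quad\text{whenever }\deg q<M.
\end{equation}
The constants here do not depend on $T$.

\emph{Moving the zero.} A \emph{word} of length $j\le J$ is a sequence $w=(\Delta_1,\dots,\Delta_j)$ in which $\Delta_l$ is an integer multiple of $4\pi\delta_l$ lying in $[0,4\pi\delta_{l-1})$. There are $1/(2\delta_j)$ such words. Their sums $\omega_w=\sum_l\Delta_l$ run through the multiples of $4\pi\delta_j$ in $[0,2\pi)$. Define
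\begin{equation}
\varphi(x)=e^{\ii x}\sum_{s=0}^{N-1}\frac{(-\ii x)^s}{s!},\qquad
H_w(z)=\sum_k\alpha_k\,\varphi(k\Delta_1)\cdots\varphi(k\Delta_j)\,z^k .
\end{equation}
Then $H_w(0)=1$ and $\deg H_w\le\deg H$. The product $e^{-\ii k\omega_w}\prod_l\varphi(k\Delta_l)$ is a polynomial in $k$ of degree at most $(N-1)J<M$. By \eqref{eq:flat},
\begin{equation}\label{eq:zero}
H_w(e^{-\ii\omega_w})=0 .
\end{equation}

\emph{The cost of a move.} Taylor's theorem gives $|\varphi(x)-1|\le|x|^N$ for real $x$. Hence for every word,
\[
\prod_l|\varphi(k\Delta_l)|\le\gamma(k)\triangleq\prod_{l\ge0}\big(1+(4\pi k\delta_l)^N\big).
\]
For $k\ge1$, at most $1+\log_2\log_2(4\pi k)$ indices have $4\pi k\delta_l>1$, and each contributes at most $2(4\pi k)^N$. The other factors have product at most $e^2$, since $\delta_{l+1}\le\delta_l/2$. Thus $\log\gamma(k)=o(\log^2k)$, and \eqref{eq:flat} gives $\sum_k|\alpha_k|k^N\gamma(k)\lesssim1$. If $w'$ extends a word $w$ of length $j$ by one letter, it follows that
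\begin{equation}\label{eq:cheap}
\|H_{w'}-H_w\|_1\le\sum_k|\alpha_k|\gamma(k)(4\pi k\delta_j)^N\lesssim\delta_j^N .
\end{equation}
It also follows that every word has $\|H_w\|_1\lesssim1$ and $\sup_{|z|\le1}|\frac{d}{dz}H_w(z)|\lesssim1$. Together with \eqref{eq:zero} this yields
\begin{equation}\label{eq:notch}
|H_w(z)|\lesssim|1-e^{\ii\omega_w}z|\qquad(|z|\le1).
\end{equation}

\emph{The curve.} Form a tree whose nodes at depth $j\le J$ are the $2K$-tuples of words of length $j$. A child extends each word of its parent by one letter. Label a node by the polynomial $\prod_{a=1}^{2K}H_{w_a}$. There are at most $\delta_{j+1}^{-2K}=\delta_j^{-4K}$ edges between depths $j$ and $j+1$. Since $\|\cdot\|_1$ is submultiplicative, \eqref{eq:cheap} shows that the labels at the ends of such an edge are at distance $\lesssim\delta_j^N$.

Traverse the tree depth first, which crosses each edge twice. Spend time $\frac12\delta_j^{4K+1}$ on each crossing between depths $j$ and $j+1$. During a crossing, move along the segment between the two labels using a fixed smooth step function whose derivatives all vanish at its endpoints. The total time is at most $\sum_j\delta_j<1$, after which we rest at the root. We obtain a smooth curve of polynomials $G_\tau$, $\tau\in[0,1]$, with $G_\tau(0)=1$. For $1\le s\le r$, its $s$-th derivative has $\ell^1$ norm
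\[
\lesssim\max_j\delta_j^{N-s(4K+1)}\le1 .
\]
The architecture maps $(b,\tau)$ to the filter of $\chi_{\mathsf e}G_\tau$. Its length is at most $u+2K\e M^2\le h_T$, and it has the regularity claimed in the first addition.

Given $\sfP$, choose words $w_a$ of length $J$ with $|\omega_{w_a}-\omega_a|\le4\pi/T$. Let $\tau$ be a time at which the curve visits this leaf. By \eqref{eq:notch}, \eqref{eq:phase} and \eqref{eq:factor}, we have $|\chi_{\mathsf e}G_\tau|\lesssim|\chi|$ on $\{|z|\le\rho\}$. Lemma~\ref{lem:basic} gives stability.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:quant}.}
Fix $R$. We may assume $1\le h\le T/4$, as \eqref{eq:quant} is immediate for larger $h$. Let $p_\theta$ be the $(1,1)$ entry of the series $P$ with parameter $\theta$, and let $B=\max\{1,\sqrt{18mR}\}$. In Lemma~\ref{lem:basic} we have $g_j=\xi_a^{-j}p(\xi_a)$ for $h\le j\le T/2$, and there are at least $T/4$ such $j$. So for every $\xi\in\Xi$ there is a $\theta$ with
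\begin{equation}\label{eq:small}
\|p_\theta\|_2\le B,\qquad|p_\theta(\xi_a)|\le B/\sqrt T\quad(a=1,\dots,m).
\end{equation}
Let $\partial=z\frac d{dz}$ and, in this step, $M=\lceil\sqrt{3Bh}\rceil$. Lemma~\ref{lem:notflat} gives
\begin{equation}\label{eq:large}
\max_{0\le i<M}|\partial^ip_\theta(\xi_a)|\ge\tfrac12e^{-4B}\qquad(a=1,\dots,m).
\end{equation}
For a constant $c_0\in(0,\frac12e^{-4B})$ to be chosen, define
\[
\eta_0=\frac{c_0}{LMh^{M+2}},\qquad\eta_{j+1}=\eta_j^{2m}\le\eta_j/2 .
\]
Suppose, towards a contradiction, that $B/\sqrt T\le\eta_{mM+1}$.

\emph{A common gap.} Fix $\xi$ and its $\theta$. There are $mM$ numbers $|\partial^ip_\theta(\xi_a)|$ with $i<M$ and $a\le m$. Hence one of the intervals $(\eta_{j+1},\eta_j]$, $0\le j\le mM$, contains none of them. For each $a$, consider the first $i$ at which $|\partial^ip_\theta(\xi_a)|$ exceeds $\eta_{j+1}$. It exists by \eqref{eq:large} and is positive by \eqref{eq:small}. Calling it $i_a+1$, we have
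\[
|\partial^{i_a}p_\theta(\xi_a)|\le\eta_{j+1},\qquad|\partial^{i_a+1}p_\theta(\xi_a)|>\eta_j .
\]

\emph{Counting volume.} For each $j$, fix a net of $[0,1]^d$ with mesh $\eta_{j+1}/(Lh^M)$ and cardinality $\lesssim(Lh^M/\eta_{j+1})^d$. Let $\theta'$ be the point of the $j$-th net nearest to $\theta$. For $i<M$ and $|z|\le1$,
\[
|\partial^i(p_\theta-p_{\theta'})(z)|\le h^{i+1/2}\|p_\theta-p_{\theta'}\|_2\le\eta_{j+1}.
\]
The polynomial $f=\partial^{i_a}p_{\theta'}$ therefore satisfies $|f(\xi_a)|\le2\eta_{j+1}$ and $|f'(\xi_a)|\ge\eta_j/2$. It is nonconstant, and $f'/f$ is the sum of $1/(z-z_0)$ over its at most $h$ roots $z_0$. Hence $\xi_a$ is within $4h\eta_{j+1}/\eta_j$ of a root of $f$.

Given $j$ and $\theta'$, there are at most $M$ choices of $f$. Each coordinate of $\xi$ is thus confined to a set of length $\lesssim Mh^2\eta_{j+1}/\eta_j$. Summing over $j$ and $\theta'$, and using $d\le m-1$, we find
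\begin{align*}
4^{-u}(2\pi)^K=\operatorname{vol}(\Xi)
&\lesssim\sum_j\Big(\frac{Lh^M}{\eta_{j+1}}\Big)^d\Big(\frac{Mh^2\eta_{j+1}}{\eta_j}\Big)^m\\
&\le(LMh^{M+2})^m\sum_j\frac{\eta_{j+1}}{\eta_j^m}
=(LMh^{M+2})^m\sum_j\eta_j^m\le2c_0^m .
\end{align*}
This is false when $c_0=c_0(u,K,R)$ is small enough. Therefore $B/\sqrt T>\eta_{mM+1}$, that is,
\[
\log T\le2\log B+2(2m)^{mM+1}\log\big(LMh^{M+2}/c_0\big).
\]
Since $M\lesssim\sqrt h$, this is \eqref{eq:quant}. In particular, a stable architecture with $d<u+K$ has $\liminf h_T/(\log\log T)^2>0$.

\medskip\noindent\emph{Step 4: $u$ parameters never suffice.}
Suppose that some architecture with $d\le u$ is stable, with any context. Adding unused parameters, we may take $d=u$. Let $p^T_\theta$ be the $(1,1)$ entries. The $j$-th coefficient of $p_\theta^T$ is $L$-Lipschitz in $\theta$. By Lemma~\ref{lem:basic}, it is bounded at some $\theta$, uniformly over $T\ge2j$. By the Arzel\`a--Ascoli theorem and a diagonal argument, every coefficient converges uniformly in $\theta$ along a common subsequence. The limit satisfies $p_\theta(0)=1$ and $\|p_\theta-p_{\theta'}\|_2\le L\|\theta-\theta'\|$.

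Given $\xi$, let $\theta$ be a limit point of the optimal parameters for $\sfP_\xi$ along this subsequence. Lemma~\ref{lem:basic} and Fatou's lemma show that for each $a$,
\begin{equation}\label{eq:limit}
p_\theta(z)=(1-z/\xi_a)g(z)\quad\text{with }\|g\|_2<\infty .
\end{equation}
In particular the whole limit family lies in the Hardy space $H^2$. For $a\le u$, \eqref{eq:limit} says that $p_\theta(\xi_a)=0$. For $a>u$ it gives $|p_\theta(t\xi_a)|\le(1-t)(1-t^2)^{-1/2}\|g\|_2$, so $p_\theta$ has radial limit zero at $\xi_a$. A nonzero function in $H^2$ has radial limit zero only on a null subset of $\TT$. As $\xi_{u+1}\in\TT$ is arbitrary, the set
\[
\Theta(x)=\{\theta\in[0,1]^u:\ p_\theta(x_1)=\dots=p_\theta(x_u)=0\}
\]
must be uncountable for every $x\in[\frac12,\frac34]^u$. If $u=0$, this is already absurd.

If $u\ge1$ and $\theta\in\Theta(x)$, there are orders $i_a$ with $p_\theta^{(i_a)}(x_a)=0\ne p_\theta^{(i_a+1)}(x_a)$. The map $(p,x)\mapsto(p^{(i_a)}(x_a))_{a\le u}$ is smooth on the product of real $H^2$ and $(0,1)^u$, and its derivative in $x$ is invertible at this point. By the implicit function theorem, the pairs $(\theta,x)$ with given orders lie locally on the graph of a Lipschitz map $\theta\mapsto x$. Countably many such graphs cover all the pairs. By the area formula, a Lipschitz map from a bounded subset of $\R^u$ to $\R^u$ has finite fibres over almost every point. Hence $\Theta(x)$ is countable for almost every $x$, a contradiction.

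Steps 2 and 4 give the first case of \eqref{eq:main}, and Steps 1 and 3 give the second.
\end{proof}

\section{Fixed Filters and the Role of Smoothness}

Theorem~\ref{thm:main} leaves one parameter for the non-explosive modes. We now ask which restrictions on the spectrum remove it. With $d=0$ the filter is chosen before the system, so all tasks in the class must share it.

Let $E$ be a nonempty compact subset of the closed unit disc that is symmetric under conjugation. Let $\scrN(E)$ consist of the systems of Assumption~\ref{ass:model}, of any state dimension, for which $A$ is normal with spectrum in $E$. Put
\begin{equation}
\Lambda_T(E)\triangleq\int_\TT\log\frac1{\dist(\zeta,E)+1/T}\,d\sigma(\zeta).
\end{equation}

\begin{theorem}\label{thm:frozen}
For all $E$ and $T$, with universal implied constants,
\begin{equation}\label{eq:entropy}
\inf_F\sup_{\sfP\in\scrN(E)}\sfR_T(F,\sfP)\asymp e^{\Lambda_T(E)},
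\end{equation}
where $F$ ranges over filters of all lengths. This is bounded in $T$ if and only if
\begin{equation}\label{eq:bc}
\int_\TT\log\dist(\zeta,E)\,d\sigma(\zeta)>-\infty .
\end{equation}
Under \eqref{eq:bc}, for each $K$ a single infinite filter is also stable on the class of all systems in $\scrP(0,K)$ with spectrum in $E$, whether normal or not.
\end{theorem}

For $E\subset\TT$, condition \eqref{eq:bc} defines the Beurling--Carleson sets \citep{carleson}: $E$ is null and its complementary arcs satisfy $\sum|I|\log(1/|I|)<\infty$. The number of tasks is thus a poor guide to whether they can share a filter. A middle-thirds Cantor set of frequencies needs no parameters. The countable set $\{1\}\cup\{e^{\pm\ii/\log k}:k\ge2\}$ has gaps of order $1/(k\log^2k)$, so no fixed filter is stable on it.

\begin{proof}
Write $\delta(\zeta)=\dist(\zeta,E)+1/T\le3$. For $\lambda\in E$ and a probability measure $\mu$ on $E$, set
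\[
k_\lambda(\zeta)=|\zeta-\rho\lambda|^{-2},\qquad v_\mu=\int k_\lambda\,d\mu(\lambda),\qquad\Phi(\mu)=\int\log v_\mu\,d\sigma .
\]
The functional $\Phi$ is weakly continuous, so it attains its maximum $\Phi_\star$ at some $\mu_\star$. If $g_j(\lambda)$ are the coefficients of $p(z)/(1-\lambda z)$, Parseval's identity reads
\begin{equation}\label{eq:kernel}
\sum_j\rho^{2j}|g_j(\lambda)|^2=\int|p(\rho\bar\zeta)|^2k_\lambda(\zeta)\,d\sigma(\zeta).
\end{equation}

First, we show that the minimax risk is at most $5e^{\Phi_\star}$. Differentiating $\Phi$ from $\mu_\star$ towards a point mass gives $\int k_\lambda/v_{\mu_\star}\,d\sigma\le1$ for every $\lambda\in E$. Let $Q$ be the outer function with $|Q(\bar\zeta)|^2=e^{\Phi_\star}/v_{\mu_\star}(\zeta)$ and $Q(0)>0$. Then $Q(0)=1$. By \eqref{eq:kernel}, the series $p(z)=Q(z/\rho)$ satisfies $\|p/(1-\lambda z)\|_T^2\le e^{\Phi_\star}$ for all $\lambda\in E$. If $A$ has orthonormal eigenvectors $e_i$ with eigenvalues $\lambda_i\in E$, then
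\[
\|pC(I-zA)^{-1}\|_T^2=\sum_i\|Ce_i\|^2\,\|p/(1-\lambda_iz)\|_T^2\le e^{\Phi_\star}.
\]
Also $\|p\|_T\le2\|p/(1-\lambda z)\|_T$. By \eqref{eq:risk}, the filter of $p$ has risk at most $5e^{\Phi_\star}$. Its lags beyond $T$ play no role and can be dropped.

Second, we show that the minimax risk is at least $e^{\Phi_\star}/6$. Let $F$ have worst-case risk $R$, and let $p$ be the $(1,1)$ entry of $P$. Test it on multiplication by $\lambda$ on $\mathbb C\cong\R^2$, with $\Sigma_W=I$ and the first coordinate observed. This gives $\sum_{j\le T/2}|g_j(\lambda)|^2\le2R$ for every $\lambda\in E$. Hence some $t\le T/2$ has $\int|g_t|^2d\mu_\star\le4R/T$. Let $\tilde p$ be $p$ truncated at degree $t$. The coefficients of $\tilde p/(1-\lambda z)$ are $g_j$ for $j\le t$ and $\lambda^{j-t}g_t$ for $j>t$. Since $\sum_{j\ge1}\rho^{2j}\le T$, integrating \eqref{eq:kernel} against $\mu_\star$ gives
\[
6R\ge\int|\tilde p(\rho\bar\zeta)|^2v_{\mu_\star}\,d\sigma
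\ge\exp\Big(\Phi_\star+\int\log|\tilde p(\rho\bar\zeta)|^2d\sigma\Big)\ge e^{\Phi_\star}.
\]
Here we used Jensen's inequality, and then subharmonicity of $\log|\tilde p|$ with $\tilde p(0)=1$.

Third, we show that $\Phi_\star=\Lambda_T(E)+O(1)$. Let $\mu$ be the image of $\sigma$ under a Borel map that sends each point of $\TT$ to a nearest point of $E$. The arc of half-length $\delta(\zeta)$ about $\zeta$ has measure $\delta(\zeta)/\pi$. Its image consists of points $\lambda$ with $|\zeta-\lambda|\le3\delta(\zeta)$, and hence $|\zeta-\rho\lambda|\le4\delta(\zeta)$. Thus $v_\mu\ge1/(16\pi\delta)$, and $\Phi_\star\ge\Lambda_T(E)-\log(16\pi)$.

For the reverse inequality, let $\lambda'\in\TT$ be the phase of $\lambda$, and let $\mu'$ be the image of $\mu_\star$ under $\lambda\mapsto\lambda'$. Since $|\zeta-\rho\lambda|\ge1-\rho|\lambda|\ge1-\rho$, each of $\dist(\zeta,E)$, $|\zeta-\lambda'|$ and $1/(2T)$ is at most $2|\zeta-\rho\lambda|$. Therefore
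\[
\delta(\zeta)v_{\mu_\star}(\zeta)\le64\int\frac{\delta(\zeta)}{(\delta(\zeta)+|\zeta-\lambda'|)^2}\,d\mu'(\lambda')\lesssim\mathcal M\mu'(\zeta),
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator and the last step is a sum over dyadic arcs. The weak type inequality $\sigma(\mathcal M\mu'>s)\lesssim1/s$ gives $\int\log^+\mathcal M\mu'\,d\sigma\lesssim1$. Hence $\Phi_\star\le\Lambda_T(E)+O(1)$. This proves \eqref{eq:entropy}, and the criterion \eqref{eq:bc} follows by monotone convergence.

Finally, assume \eqref{eq:bc} and let $U$ be the outer function with boundary modulus $\dist(\cdot,E)$. For $\lambda\in E$ we have $|U(z)|\le|1-\lambda z|$ on $\TT$, because $\bar\lambda\in E$. Both functions are outer, so the inequality holds inside the disc. Lemma~\ref{lem:basic} now applies to $p=(U/U(0))^{2K}$.
\end{proof}

A Beurling--Carleson set can be rich enough to contain a rotated copy of every configuration of $2K$ points. This gives a second route to a single parameter when the context is unlimited. We use the following theorem of \citet{taylor} and \citet{novinger}. If a closed set $Z\subset\TT$ satisfies \eqref{eq:bc}, then some outer function is infinitely differentiable on the closed disc and vanishes on $Z$.

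\begin{proposition}\label{prop:rotation}
\begin{enumerate}
\item For every $K$ there are complex numbers $c_k$, decaying faster than any power of $k$, such that the family
\[
F_k(\theta)=\re\big(c_ke^{2\pi\ii k\theta}\big)I,\qquad k\ge1,\quad\theta\in[0,1],
\]
is stable on $\scrP(0,K)$.
\item Suppose that $\theta\mapsto F(\theta)$ does not depend on $T$ and is real analytic from a neighborhood of $[0,1]^d$ to $\ell^1$. If it is stable on $\scrP(u,K)$, then $d\ge u+K$.
\end{enumerate}
\end{proposition}

The first family is a $C^\infty$ closed curve in $\ell^1$, and the family in Step~1 is polynomial in its parameters. Among horizon-free families for non-explosive systems, the critical count is therefore $1$ in the smooth category and $K$ in the analytic category.

\begin{proof}
For the first part, let $b=4K+1$. Let $Z$ be the compact set of points $e^{2\pi\ii x}$ with $x=\sum_{j\ge1}s_jb^{-j}$ and $s_j\in\{1,\dots,b-1\}$. It is covered by $(b-1)^j$ arcs of measure $b^{-j}$ for every $j$, so it satisfies \eqref{eq:bc}. Let $f$ be the function from the cited theorem, scaled so that $f(0)=1$.

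Given reals $x_1,\dots,x_{2K}$, we construct nested half-open intervals of lengths $b^{-j}$, starting from $[0,1)$. Split the current interval into $b$ equal parts. For each $a$, the set of $\theta$ for which the next base-$b$ digit of $x_a+\theta$ is zero meets at most two of the parts. We can therefore keep a part that avoids all $2K$ of these sets. The intervals shrink to a point $\theta$, and $e^{2\pi\ii(x_a+\theta)}\in Z$ for every $a$ because $Z$ is closed.

Take $x_a=-\omega_a/(2\pi)$, with $\omega_a$ as in \eqref{eq:factor}. Since $f$ is Lipschitz, $|f(e^{2\pi\ii\theta}z)|\lesssim|1-e^{\ii\omega_a}z|$ on the disc for every $a$. By \eqref{eq:phase}, Lemma~\ref{lem:basic} applies to $p(z)=f(e^{2\pi\ii\theta}z)^{2K}$. The claim follows with $f^{2K}=1-\sum_kc_kz^k$.

For the second part, \eqref{eq:limit} shows that for every $\xi\in\Xi$ the $m$ analytic functions $\theta\mapsto p_\theta(\xi_a)$ have a common zero. We choose the $\xi_a$ in turn. Suppose that the common zeros of the first $a$ functions lie in countably many connected analytic submanifolds of dimension $d-a$. Pick a point $\theta$ in each. The zeros of these countably many $p_\theta$ cover neither $[\frac12,\frac34]$ nor $\TT$, so we can choose $\xi_{a+1}$ to avoid them. The next function then vanishes identically on none of the submanifolds. Its zeros there lie in countably many connected analytic submanifolds of dimension $d-a-1$, and there are none if $a=d$. If $d<m$, no common zero remains, a contradiction.
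\end{proof}

\section{Discussion}

Explosive and marginal non-ergodicity lead to different kinds of emergence. The threshold caused by explosive modes is unaffected by additional context. The threshold caused by marginal modes falls to one at a context far shorter than the $\log T$ commonly used to approximate the Kalman filter.

The closest lower bounds we know restrict either the context or the parametrization. \citet{zmp} count the dimension of a smooth family with a context of one token. \citet{ranmilo} study input-driven systems with $k$ hard modes and ask for vanishing loss. They show that $k\cdot\mathrm{polylog}(T,k)$ parameters suffice, and that $k$ are necessary for bounded linear combinations of fixed filters. In our setting, Proposition~\ref{prop:rotation} gives a bound of this type for all analytic families, and Theorem~\ref{thm:main} says exactly when it extends to all Lipschitz ones. As for fixed filters, \citet{marsden} use Chebyshev polynomials to precondition systems with nearly real spectrum. \citet{pai} ask which systems admit a fixed low-order filter that removes their marginal modes, and treat real spectra under adversarial noise. Theorem~\ref{thm:frozen} settles the mean-square version for arbitrary spectra when the length is unrestricted.

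Several of our tools are adapted from elsewhere. The square-root relation between the degree of a polynomial and the multiplicity of its zeros is classical, and Lemma~\ref{lem:notflat} follows the Chebyshev argument of \citet{bek}. Interpolation at the squares in Lemma~\ref{lem:flat} follows \citet{spalek}; we add lacunary nodes to obtain rapid decay. Digit expansions at rapidly shrinking scales appear in Kakeya-type constructions \citep{sawyer}, and null sets containing copies of all finite configurations go back to \citet{erdos}. Step~3 is in the spirit of the quantitative Sard theorem of \citet{yomdin}. Maximizing $\Phi$ is the least favorable spectrum method of robust prediction \citep{hosoya,franke}. For polynomials of a fixed degree, the regularity of roots along smooth curves is studied by \citet{parusinski}.

Our results concern linear filters and bounded risk. They do not say that one parameter can match the Kalman filter, and our constants grow quickly with $K$. It would be interesting to know the best risk attainable with $d$ parameters as $K$ grows. They also say nothing about training. The loss along our curves is presumably far from convex, and it is natural to ask whether the count $u+K$ returns when the parameter must be found by gradient descent.

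\begin{thebibliography}{99}

\bibitem[Borwein et al.(1999)]{bek}
P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.

\bibitem[Carleson(1952)]{carleson}
L.~Carleson. Sets of uniqueness for functions regular in the unit circle. \emph{Acta Math.}, 87, 1952.

\bibitem[Erd\H{o}s and Kakutani(1957)]{erdos}
P.~Erd\H{o}s and S.~Kakutani. On a perfect set. \emph{Colloq. Math.}, 4, 1957.

\bibitem[Franke(1985)]{franke}
J.~Franke. Minimax-robust prediction of discrete time series. \emph{Z. Wahrsch. Verw. Gebiete}, 68, 1985.

\bibitem[Ghai et al.(2020)]{ghai}
U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang. No-regret prediction in marginally stable systems. In \emph{COLT}, 2020.

\bibitem[Gu et al.(2022)]{gu}
A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.

\bibitem[Hosoya(1978)]{hosoya}
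Y.~Hosoya. Robust linear extrapolations of second-order stationary processes. \emph{Ann. Probab.}, 6, 1978.

\bibitem[Marsden and Hazan(2025)]{marsden}
A.~Marsden and E.~Hazan. Universal sequence preconditioning. arXiv:2502.06545, 2025.

\bibitem[Novinger(1971)]{novinger}
W.~P. Novinger. Holomorphic functions with infinitely differentiable boundary values. \emph{Illinois J. Math.}, 15, 1971.

\bibitem[Pai and Zheng(2026)]{pai}
C.-F. Pai and Y.~Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

\bibitem[Parusi\'nski and Rainer(2016)]{parusinski}
A.~Parusi\'nski and A.~Rainer. Regularity of roots of polynomials. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 16, 2016.

\bibitem[Petrova and Wojtaszczyk(2023)]{petrova}
G.~Petrova and P.~Wojtaszczyk. Lipschitz widths. \emph{Constr. Approx.}, 57, 2023.

\bibitem[Piantadosi(2018)]{piantadosi}
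S.~T. Piantadosi. One parameter is always enough. \emph{AIP Advances}, 8, 2018.

\bibitem[Ran-Milo et al.(2026)]{ranmilo}
Y.~Ran-Milo, A.~Assos, and E.~Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

\bibitem[Sawyer(1987)]{sawyer}
E.~Sawyer. Families of plane curves having translates in a set of measure zero. \emph{Mathematika}, 34, 1987.

\bibitem[\v{S}palek(2008)]{spalek}
R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem[Taylor and Williams(1970)]{taylor}
B.~A. Taylor and D.~L. Williams. Ideals in rings of analytic functions with smooth boundary values. \emph{Canad. J. Math.}, 22, 1970.

\bibitem[Tsiamis and Pappas(2019)]{tsiamis}
A.~Tsiamis and G.~J. Pappas. Finite sample analysis of stochastic system identification. In \emph{IEEE CDC}, 2019.

\bibitem[Wei et al.(2022)]{wei}
J.~Wei et al. Emergent abilities of large language models. \emph{Trans. Mach. Learn. Res.}, 2022.

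\bibitem[Yomdin(1983)]{yomdin}
Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.

\bibitem[Ziemann et al.(2024)]{zmp}
I.~Ziemann, N.~Matni, and G.~J. Pappas. State space models, emergence, and ergodicity: How many parameters are needed for stable predictions? arXiv:2409.13421, 2024.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmata}

\begin{lemma}\label{lem:flat}
For every $\e>0$ there are $c,\kappa,M_0>0$ with the following property. For each integer $M\ge M_0$, there is a real polynomial $H(z)=\sum_k\alpha_kz^k$ of degree at most $\e M^2$ such that $\alpha_0=1$, $|\alpha_k|\le\kappa e^{-c\log^2k}$ for $k\ge1$, and $\sum_k\alpha_kq(k)=0$ for every polynomial $q$ of degree less than $M$.
\end{lemma}

\begin{proof}
The last condition says that $H$ vanishes to order at least $M$ at $1$. We begin with $\e=1$ and any $M\ge1$. Let
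\[
S_\infty=\{i^2:i\ge1\}\cup\{2\cdot4^j:j\ge0\},\qquad S=S_\infty\cap[1,M^2].
\]
The union is disjoint and $|S|\ge M$. Set $\alpha_0=1$, set $\alpha_x=-\prod_{y\in S\setminus\{x\}}(1-x/y)^{-1}$ for $x\in S$, and let the other coefficients vanish. Lagrange interpolation of $q(0)$ from the nodes $S$ gives $\sum_k\alpha_kq(k)=0$.

Fix $x\in S$. The factors $1-x/y$ with $y>M^2$ lie in $(0,1)$, so
\[
|\alpha_x|^{-1}\ge\prod_{y\in S_\infty\setminus\{x\}}|1-x/y| .
\]
By the product formula for the sine, the squares contribute $1/2$ if $x$ is a square, and $|\sin\pi\sqrt x|/(\pi\sqrt x)$ otherwise. In the second case $\dist(\sqrt x,\mathbb Z)\ge1/(3\sqrt x)$. In both cases the contribution is at least $1/(5x)$.

Now consider the nodes $y=2\cdot4^j$ other than $x$. Those with $y\ge2x$ contribute at least $1-\frac12\sum_{l\ge0}4^{-l}=\frac13$. At most one lies in $(x/2,2x)$, and it contributes at least $1/(2x)$. Each $y\le x/2$ contributes at least $x/(2y)\ge1$. This is at least $\sqrt x$ for the $\lfloor\log_4\sqrt x\rfloor$ nodes with $y\le\sqrt x/2$. Altogether
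\[
|\alpha_x|\le30\,x^{2-\frac12\lfloor\log_4\sqrt x\rfloor},
\]
which is the required decay, uniformly in $M$.

For general $\e$, let $s=\lceil4/\e\rceil$ and $M\ge s$. Let $H$ be the polynomial just constructed for $\lceil M/s\rceil\le2M/s$. Then $H^s$ vanishes to order at least $M$ at $1$ and has degree at most $4M^2/s\le\e M^2$. Its $k$-th coefficient is bounded by $s\|H\|_1^{s-1}\max_{i\ge k/s}|\alpha_i|$, which has the required decay with constants depending only on $s$.
\end{proof}

\begin{lemma}\label{lem:notflat}
Let $p$ be a polynomial of degree at most $h$, where $h\ge1$, with $p(0)=1$ and $\|p\|_2\le B$. Let $M=\lceil\sqrt{3Bh}\rceil$ and $\partial=z\frac d{dz}$. Then $\max_{0\le i<M}|\partial^ip(z)|\ge\frac12e^{-4B}$ for all $|z|\le1$.
\end{lemma}

\begin{proof}
Consider
\[
q(x)=\sum_{i<M}q_ix^i=\prod_{l=1}^{M-1}\Big(1-\frac x{h\sin^2(\pi l/M)}\Big),
\qquad\text{for which}\qquad
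q(h\sin^2\phi)=\Big(\frac{\sin M\phi}{M\sin\phi}\Big)^2 .
\]
We have $q(0)=1$, and $|q(k)|\le h/(M^2k)\le1/(3Bk)$ for $1\le k\le h$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{i<M}q_i\,\partial^ip(z)\Big|=\Big|\sum_{k=0}^hq(k)p_kz^k\Big|\ge1-\frac{\pi}{3\sqrt6}\ge\frac12 .
\]
Finally, $\sum_{l=1}^{M-1}\sin^{-2}(\pi l/M)=(M^2-1)/3$ and $M^2\le12Bh$. Hence $\sum_i|q_i|=q(-1)\le e^{M^2/(3h)}\le e^{4B}$, and the claim follows.
\end{proof}

\end{document}
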